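\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Pol}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\CONP}{\mathrm{coNP}}
\newcommand{\PH}{\mathrm{PH}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\CIRC}{\mathrm{CIRC}}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\INF}{\mathrm{INF}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\rd}{\mathit{rd}}
\newcommand{\wt}{\mathit{wr}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\ax}[1]{\mathsf{#1}}

\title{Monadic Nested Abnormality Theories over a Finite Domain\\
Realize Every Polynomial-Time Turing Degree in PSPACE}
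\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reasoning with propositional nested abnormality theories (NATs) is
PSPACE-complete. Cadoli, Eiter, and Gottlob, who proved this, asked
which syntactic fragments of NATs are easier and when nesting can be
compiled away. We study these questions for NATs with unary predicates
over a finite domain, under domain closure and unique names, where a
fragment consists of all NATs built from one axiom schema. We show that
such fragments are as diverse as PSPACE itself. There is a single
finite domain over which every problem in PSPACE is polynomial-time
Turing equivalent to the satisfiability problem of some fragment.
Unless $\Pol=\PSPACE$, it is undecidable whether a given fragment has
polynomial satisfiability. With a domain that depends on the fragment,
the method extends to model checking and inference. If $\Pol\neq\NP$,
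then model checking can be intractable without being NP-hard. If the
Polynomial Hierarchy differs from PSPACE, then all three tasks can lie
outside the hierarchy without being PSPACE-hard, and it is undecidable
whether the NATs of a fragment have equivalents of polynomial size and
bounded nesting depth.
\end{abstract}

\section{Introduction}

Circumscription \cite{mcc} formalizes default assumptions by discarding
the models of a theory in which more is abnormal than necessary. In
Lifschitz's \emph{nested abnormality theories} (NATs) \cite{lif}, a
knowledge base is a hierarchy of blocks, and every block minimizes its
own abnormalities. Cadoli, Eiter, and Gottlob \cite{ceg} determined the
price of this modularity. In the propositional case, each level of
nesting adds one level of the Polynomial Hierarchy (PH), and with
unbounded nesting, satisfiability, model checking, and inference are
PSPACE-complete. They also showed that nesting can be removed
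efficiently from Horn NATs without fixed letters. For future work they
proposed further syntactic fragments, monadic first-order theories, and
compilation into NATs with less nesting.

For unnested circumscription, the study of fragments has been very
successful. Work begun by Cadoli and Lenzerini \cite{cl} led to
theorems that sort all finite sets of permitted propositional axiom
forms into two or three complexity classes \cite{kk,nj,dhn}, and to
extensions to larger sets of values \cite{nj,wro}. On arbitrary finite
domains, constraint satisfaction is polynomial or NP-complete
\cite{bul,zhu}, and its quantified version is in $\Pi^P_2$ or
PSPACE-complete \cite{zhq}. Since nesting behaves much like quantifier
alternation, one may expect a similar picture for NATs.

We examine this expectation in the domain closure setting of
\cite[Section~6.3]{ceg}, with unary predicates and a fixed finite set
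of constants. A fragment is given by an axiom schema, and contains all
NATs whose axioms are instances of it. We consider three questions.

\begin{itemize}
\item Which complexities occur among the fragments?
\item Can one tell from the schema whether reasoning is polynomial, or
at least no harder than in classical logic?
\item Can one tell from the schema whether the nesting depth can be
bounded at polynomial cost?
\end{itemize}

Our results are as follows. Equivalence and hardness refer to
polynomial-time Turing reductions.

\begin{enumerate}
\item[\bf(1)] There is a finite domain such that \emph{every} problem
in PSPACE is equivalent to the satisfiability problem of some fragment
over this domain (Theorem~\ref{thm:all}). Thus there are fragments as
hard as, and no harder than, graph isomorphism, factoring, any given
level of PH, or the permanent.

\item[\bf(2)] Model checking and inference have no dichotomy either,
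when the domain may depend on the fragment. If $\Pol\neq\NP$, then for
some fragment satisfiability and model checking are neither polynomial
nor NP-hard. If $\PH\neq\PSPACE$, then for some fragment none of the
three tasks is in PH or PSPACE-hard (Theorem~\ref{thm:gap}).

\item[\bf(3)] If $\Pol\neq\PSPACE$, then neither the fragments with
polynomial satisfiability nor the remaining ones can be enumerated,
even over the domain in (1). If $\PH\neq\PSPACE$ and the domain is part
of the input, the same holds for the fragments with inference in coNP,
and for those in which nesting can be bounded at polynomial cost
(Theorem~\ref{thm:undec}).

\item[\bf(4)] The complexity of our fragments is entirely due to
unbounded nesting. At every fixed nesting depth, their satisfiability
and model checking problems are polynomial
(Corollary~\ref{cor:depth}).
\end{enumerate}

Encoding a given problem into NATs is easy. The work lies in the upper
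bound: a user of the schema may connect its instances in any way, nest
them in any way, and choose freely what is minimized or fixed, and none
of the resulting theories may be harder than the given problem. We
design schemata for which every theory amounts to a network of shift
registers attached to one finite control. Each minimization advances
the network by one step. Irregular wiring can do no more than compare
the letters produced by the control with polynomially many periodic
words, and the effect of these comparisons can be computed in
polynomial time.

Section~\ref{sec:prelim} provides the definitions.
Section~\ref{sec:queue} constructs the finite control, and
Section~\ref{sec:frag} the schemata. The upper bound is proved in
Section~\ref{sec:upper}, and results (1)--(3) are derived in
Section~\ref{sec:conseq}. Section~\ref{sec:comp} compares them with
known classifications, and Section~\ref{sec:concl} lists open problems.

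\section{Preliminaries}
\label{sec:prelim}

A \emph{domain} is a finite set $\Delta$ of constants. We assume domain
closure and unique names, and all predicates are unary. An
interpretation therefore assigns a subset of $\Delta$ to each
predicate. A \emph{ground formula} is a Boolean combination of atoms
$p(d)$ with $d\in\Delta$. Predicates are either \emph{ordinary} or
belong to the set $Ab$ of \emph{abnormality predicates}.

For disjoint sets $P,Z$ of predicates, write $s'<_{P;Z}s$ if
$s'(p)\subseteq s(p)$ for all $p\in P$, at least one of these
inclusions is strict, and $s'$ agrees with $s$ outside $P\cup Z$. The
predicates in $P$ are \emph{minimized}, those in $Z$ \emph{float}, and
the others are \emph{fixed}. The models of $\CIRC(\varphi;P;Z)$ are the
models $s$ of $\varphi$ for which $\varphi$ has no model $s'<_{P;Z}s$.

\begin{definition}[\cite{lif,ceg}]
A \emph{block} has the form $B=\{Z:B_1,\ldots,B_r\}$, where $Z$ is a
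set of ordinary predicates, said to be \emph{described} by $B$, and
each \emph{member} $B_i$ is a block or a ground formula (an
\emph{axiom}). It stands for
$\exists Ab.\,\CIRC(B_1\wedge\cdots\wedge B_r;Ab;Z)$. A \emph{NAT} is a
finite list of blocks, read as their conjunction. A block whose members
are axioms has \emph{nesting depth} $0$.
\end{definition}

\begin{definition}
A \emph{schema} over $\Delta$ is a ground formula
$\alpha(p_1,\ldots,p_r)$. Its \emph{instances} arise by substituting
arbitrary predicates, not necessarily distinct, for $p_1,\ldots,p_r$.
An \emph{$\alpha$-NAT} is a NAT all of whose axioms are instances of
$\alpha$. For a fixed $\alpha$ and a given $\alpha$-NAT $\T$, the
problem $\SAT(\alpha)$ asks whether $\T$ has a model, $\MC(\alpha)$
whether a given interpretation of the ordinary predicates is a model of
$\T$, and $\INF(\alpha)$ whether $\T$ entails a given ground formula.
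\end{definition}

\begin{example}
The schema
$\bigwedge_{d\in\Delta}(p_1(d)\wedge\neg p_2(d)\rightarrow p_3(d))$
generates the NATs that consist of inheritance rules with exceptions,
such as ``birds fly unless they are abnormal.''
\end{example}

A finite set $\Gamma$ of satisfiable schemata can be replaced by their
conjunction $\alpha$ on disjoint lists of placeholders. Indeed, an
instance of $\alpha$ is a list of instances of $\Gamma$. Conversely, an
instance of $\Gamma$ becomes an instance of $\alpha$ when the other
placeholders are filled with fresh ordinary predicates. The added
conjuncts are satisfiable and unrelated to the rest of the theory, so
they can be moved out of all circumscriptions.

\subsection{Games and complexity}

A \emph{game} is a directed graph of positions and moves in which all
paths from the position under consideration are finite. Two players
move in turn, and a player who cannot move loses. A position is
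\emph{safe} if no move leads from it to a safe position. Equivalently,
the player who has just moved has a winning strategy.

A \emph{test} is a predicate $R(w,y)$ on binary words of equal odd
length, given by a deterministic Turing machine together with a
polynomial time bound and a linear space bound that it obeys. Let $Q_i$
be $\forall$ for odd $i$ and $\exists$ for even $i$, and put
\begin{align*}
E_R&=\{(w,y_1\cdots y_j)\mid n=|w|\text{ is odd},\ 0\le j\le n,\
Q_{j+1}y_{j+1}\cdots Q_ny_n\,R(w,y_1\cdots y_n)\},\\
L_R&=\{w\mid (w,\varepsilon)\in E_R\}.
\end{align*}
Unless stated otherwise, reductions are polynomial-time Turing
reductions.

\section{Queue Machines}
\label{sec:queue}

We use a variant of alternating machines \cite{cks} whose memory is a
queue of constant length.

\begin{definition}
A \emph{queue machine} has finitely many states, each \emph{even} or
\emph{odd}, and an even initial state $q_0$. Its \emph{letters} are
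$0$, $1$, and the elements of a finite set $\Omega$ disjoint from
$\{0,1\}$. A \emph{transition} is a tuple $g=(q,a,b,q')$, where $q$ and
$q'$ have opposite parity, $\rd(g)=a$ is a letter, and
$\wt(g)=b\in\Omega$. It leads from the \emph{configuration} $(q,av)$ to
$(q',vb)$.
\end{definition}

We extend $\rd$ and $\wt$ to sequences. A sequence $\rho$ of
transitions with matching states, beginning in $q$, is a \emph{run}
from $(q,v)$ exactly if $\rd(\rho)$ is a prefix of $v\,\wt(\rho)$.
Configurations and transitions form the \emph{machine game}.

In model checking, the machine may be started in an arbitrary
configuration. Property (Q3) below says that it then has almost no
choices until it reaches one of the intended configurations.

\begin{lemma}
\label{lem:machine}
From a test $R$ one can construct a queue machine with distinct
configurations $C(w,y)$ of queue length $n$, where $n=|w|$ is odd and
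$|y|\le n$. These configurations, called \emph{regular}, can be
computed, recognized, and decoded in polynomial time, and the following
holds.
\begin{enumerate}
\item[\rm(Q1)] From $(q_0,w)$ the first $2n$ steps are forced. They
lead to $C(w,\varepsilon)$ and meet no regular configuration before. A
run from there to $C(w,y)$ is computable in polynomial time.
\item[\rm(Q2)] Every maximal run from $C(w,y)$ has length $N$ or $N+1$,
where $N=N(n,|y|)$ is bounded by, and computable in time, a polynomial
in $n$. For even $|y|$, the configuration $C(w,y)$ is safe iff
$(w,y)\in E_R$. For odd $|y|$, it is safe iff $(w,y)\notin E_R$.
\item[\rm(Q3)] From any configuration, with any queue length $n$, and
for any $t$, at most four runs of length $t$ avoid the regular
configurations at all times strictly between $n$ and $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
A letter of $\Omega$ has a $w$-entry, which is a bit, a $y$-entry,
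which is a bit or blank, and a work entry. It may also carry a
\emph{mark}, which is a bit. A \emph{round} begins whenever a marked
letter is read. The machine has three modes, which it passes through in
order. To \emph{halt} means to have no applicable transition.

\emph{Loading.} The machine turns each bit it reads into a letter with
this $w$-entry, blank $y$-entry, and empty work entry. It gives the
first of these letters the mark $0$. On reading a marked letter, it
copies the letter and enters the next mode with $\beta=0$ and $f=1$. On
other letters it halts.

\emph{Choosing.} The state consists of its parity and two bits
$\beta,f$. The machine halts on $0$ and $1$, and it rewrites a letter
of $\Omega$ as follows.
\begin{enumerate}
\item If the letter is marked, it halts if the mark differs from
$\beta$. Otherwise, if $f=0$, it enters the next mode and skips item~2.
If $f=1$, it makes a \emph{choice}: it picks a new $\beta\in\{0,1\}$,
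makes $\beta$ the new mark, and sets $f=0$.
\item It erases the work entry. If $f=1$ and the $y$-entry is not
blank, it halts. If $f=0$ and the $y$-entry is blank, it halts if the
letter is being read in an odd state; otherwise it replaces the blank
by $\beta$ and sets $f=1$.
\end{enumerate}

\emph{Evaluating.} This mode is deterministic. It simulates the Turing
machine for $R$ on the $w$- and $y$-entries, keeping the tape and a
step counter in the work entries. The contents of a track can be
shifted cyclically by one place in two rounds. Hence the head can be
moved in either direction, by shifting either the head marker or the
tape beneath it. We spend equally many rounds on all steps, and use the
counter to make the total time depend only on $n$. The machine then
halts at once or one step later, so that its last state is even iff
$R(w,y)$ holds.

For $|y|=j$, let $C(w,y)$ be in choosing mode, with the parity of $j$,
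with $f=1$, and with $\beta=y_j$ (or $\beta=0$ if $j=0$). Its queue has
$w$-entries $w$, $y$-entries $y$ followed by blanks, and empty work
entries. Only its first letter is marked, and the mark is $\beta$.

Loading and one round of copying lead from $(q_0,w)$ to
$C(w,\varepsilon)$. For $j<n$, one choice and $n-1$ forced steps lead
from $C(w,y)$ to $C(w,y0)$ or $C(w,y1)$; note that the first blank is
read after $j$ steps, and thus in an even state. For $j=n$, a round
with an irrelevant choice is followed by the evaluation. The player who
moves from even states picks the $y_i$ with odd $i$, and loses iff $R$
holds at the end. This proves (Q1) and (Q2).

For (Q3), observe that runs branch only at choices, and that the
choosing mode does not change which letters are marked. If no letter is
marked in this mode, there are no choices.

Suppose at least two letters are marked, and two runs of length $t$
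separate at a choice. The next marked letter was in the queue before
that choice, so it is the same for both runs and is due at the same
time. The runs have different values of $\beta$, so they cannot both
read it. Thus both end before that time. Any two runs of length $t$
therefore separate at their last choice, and there are at most two such
runs.

Suppose exactly one letter is marked, so that choices are $n$ steps
apart. A round between two choices ends with $f=1$, so it fills a
blank, say in the $j$-th letter. After this round, exactly the first
$j$ of the $y$-entries are filled, and the work entries are empty. The
$j$-th letter was read in an even state, so the round ends with the
parity of $n-j+1$. If $n$ is even, the next round either finds no blank
or meets it in an odd state, and there is no third choice. If $n$ is
odd, the round ends in a regular configuration. A third choice would
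then be made in a regular configuration after at least $2n$ steps. In
both cases the runs counted in (Q3) contain at most two choices, so
there are at most four of them.
\end{proof}

\section{NATs for a Queue Machine}
\label{sec:frag}

Fix a test $R$, its queue machine, and a binary word
$c=c_1\cdots c_k$, possibly empty. The word $c$ will later select a
program for a universal test. This section and the next prove the
following result.

\begin{theorem}
\label{thm:main}
One can compute from $R$ a domain $\Delta_R$, and from $R$ and $c$ a
schema $\alpha_{R,c}$ over $\Delta_R$, such that
\begin{enumerate}
\item[\rm(i)] $\SAT(\alpha_{R,c})$ is equivalent to
$L_R\cap c\{0,1\}^+$, and
\item[\rm(ii)] $\MC(\alpha_{R,\varepsilon})$ is equivalent to $E_R$.
\end{enumerate}
\end{theorem}

\subsection{The schemata}

The \emph{tags} are the transitions of the machine, a \emph{start tag}
$\iota$, and a \emph{stop tag} $\dagger_b$ for each $b\in\Omega$. We
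put $\wt(\dagger_b)=b$, and let $\rd(\dagger_b)$ be a new symbol that
is not a letter. The \emph{state} of a transition is its target, and
the state of $\iota$ is $q_0$. The parity of such a tag is that of its
state. Stop tags have neither state nor parity. Write $g\to g'$ if $g$
has a state and $g'$ is a stop tag or a transition leaving this state.

There are two \emph{kinds}, cell and clock. The \emph{local values} of
a clock are $\hi$, $\bot$, and $*$. Those of a cell are $\bot$, $*$,
and the pairs $(a,a')$ of letters. A pair is called \emph{loaded}, with
\emph{old letter} $a$ and \emph{content} $a'$. The pairs and $\hi$ are
called \emph{ready}. On local values, we define
\[
(a,a')\to(a',a''),\qquad (a,a')\to\bot,\qquad \hi\to\bot
\]
for all letters $a,a',a''$. Note that $*$ occurs on neither side.

The domain $\Delta_R$ consists of all tuples $(\kappa,e,g,\mu)$ of a
kind $\kappa$, an \emph{index} $e\in\{0,1\}$, a tag $g$, and a local
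value $\mu$ of kind $\kappa$. Put
\[
(\kappa,e,g',\mu')\prec(\kappa,e,g,\mu)\quad\text{iff}\quad
g\text{ has parity }e,\ \ g\to g',\ \text{ and }\ \mu\to\mu'.
\]
The tag on the left does not have parity $e$. Hence $g'\neq g$, no
element occurs on both sides, and $\prec$ is a strict partial order. We
say that a predicate \emph{has value} $d$ if its extension is
$\{d'\mid d'\preceq d\}$. Strict inclusion of such extensions is the
order $\prec$. Every relation between values is defined by a schema,
which lists the permitted tuples of extensions.

Each of the following schemata requires that all its arguments have
values with one common tag $g$, and prescribes the kind and index of
each argument. We include one version for every choice of indices. The
letters $x,x',x_i$ denote cells, and $u,u'$ denote clocks.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lp{10.6cm}}
$\ax{Eq}(x,x')$, $\ax{Eq}(u,u')$ & The local values are equal.\\
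$\ax{Tie}(x,u)$ & No further condition.\\
$\ax{Next}(u,u')$ & If $u$ is $\bot$, then $u'$ is $\hi$.\\
$\ax{Start}(u)$ & $g=\iota$, and $u$ is $\hi$.\\
$\ax{Label}_a(x)$, $a\in\{0,1\}$ & If $g=\iota$, then $x$ is $(a,a)$.\\
$\ax{In}(x)$ & If $g\neq\iota$, then $x$ is $*$ or is loaded with
content $\wt(g)$.\\
$\ax{Link}(x',x)$ & If $g\neq\iota$ and $x'$ is loaded, then $x$ is $*$
or is loaded with the old letter of $x'$ as its content.\\
$\ax{Out}(x_1,\ldots,x_{k+1})$ & $\ax{Label}_{c_i}(x_i)$ and
$\ax{Link}(x_{i+1},x_i)$ hold for $i\le k$. If $g\neq\iota$ and all
arguments are loaded, then the old letter of $x_1$ is $\rd(g)$.
\end{tabular}
\end{center}
These schemata are satisfiable. We let $\alpha_{R,c}$ be their
conjunction as in Section~\ref{sec:prelim}, and work with the
individual schemata from now on.

\subsection{From NATs to games}

Consider an arbitrary NAT $\T$ built from these schemata. If two axioms
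prescribe different kinds or indices for the same predicate (after the
renaming below), then $\T$ has no model, so we exclude this case. We
normalize $\T$ in two polynomial steps.

First, as in \cite[Proposition~4.3]{ceg}, we rename the abnormality
predicates of different blocks apart, let them float in all enclosing
blocks, and drop their quantifiers. The models of the original theory
are the projections of the models of the result, because
\[
\CIRC(\exists Y\varphi;P;Z)\equiv\exists Y\,\CIRC(\varphi;P;Z\cup Y).
\]

Second, if two formulas share no predicate, then the circumscription of
their conjunction is the conjunction of their circumscriptions, each
taken on its own predicates. Splitting blocks from the inside out, we
may thus assume that every block $B$ is \emph{connected}. This means
that the set $F(B)$ of all axioms occurring in $B$, at any depth, is
connected through shared predicates. The connected components of the
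whole theory can be treated separately, so we assume that $F(\T)$ is
connected as well. We count the $\ax{Label}$ and $\ax{Link}$ conjuncts
of an $\ax{Out}$ axiom among the axioms.

Let $P(B)$ be the set of predicates in $F(B)$ that $B$ minimizes, and
let $<_B$ be the order used by $B$, on the predicates in $F(B)$. We
regard $\T$ as an outermost block without minimization.

\begin{definition}
A position of the \emph{model game} is a pair $(B,s)$, where $s$
interprets the predicates in $F(B)$ and satisfies $F(B)$. There is a
move from $(B,s)$ to $(B',s')$ if $B'$ lies properly inside $B$, at any
depth, and $s'<_{B'}s$.
\end{definition}

By unfolding the semantics, $s$ satisfies all members of $B$ iff it
satisfies $F(B)$ and, for every $B'$ properly inside $B$, no
$s'<_{B'}s$ satisfies all members of $B'$. By induction from the
inside, this holds iff $(B,s)$ is a safe position. So the models of
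$\T$ are given by the safe positions $(\T,s)$. By connectedness, all
predicates have the same tag in any one position.

We treat both reasoning tasks at once. Let $M$ be the given
interpretation in the case of model checking, and the empty one in the
case of satisfiability. We ask whether a safe position $(\T,s)$ extends
$M$. If $M$ interprets no predicate of $\T$ and there is no
$\ax{Start}$ axiom, the answer is yes: take a stop tag and the local
value $*$ everywhere.

Otherwise the tag of $s$ is determined, and we call it $g_0$. Certain
local values are \emph{forced}: those given by $M$, by $\ax{Start}$,
and, if $g_0=\iota$, by $\ax{Label}$, together with all that follow by
propagation along $\ax{Eq}$, and along $\ax{Next}$ from $\bot$ to
$\hi$. Let $s_0$ have the forced local values, and $*$ elsewhere.
Inspection of the schemata shows that replacing all unforced local
values by $*$ preserves every axiom. Thus the answer is no if $s_0$ is
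not well defined or violates $F(\T)$. Otherwise the answer is yes if
$g_0$ is a stop tag. In what follows, $(\T,s_0)$ is a position and
$g_0$ has a state. Let $\lambda(x)$ be the content of the cell $x$ in
$s_0$ if it is loaded, and $0$ if it is not.

We now describe the shift registers that a block contains. Two
predicates are \emph{equivalent in $B$} if they are joined by a
possibly empty chain of $\ax{Eq}$ axioms from $F(B)$. An axiom is
\emph{present in $B$} if it arises from one in $F(B)$ by replacing
arguments with equivalent ones and adjusting the indices. It then holds
in every position $(B,s)$. For $B\neq\T$, let $P^+(B)$ be the closure
of $P(B)$ under equivalence in $B$. Let $P^+(\T)$ be the set of cells
that are loaded in $s_0$.

\begin{definition}
A \emph{line of $B$ for $x_1$} is a sequence $x_1,\ldots,x_r$ of cells
from $P^+(B)$, with repetitions allowed, such that $\ax{In}(x_r)$ and
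all $\ax{Link}(x_{i+1},x_i)$ are present in $B$. Its \emph{word} is
$\lambda(x_1)\cdots\lambda(x_r)$. It is \emph{full} if $r>k$ and
$\ax{Out}(x_1,\ldots,x_{k+1})$ is present in $B$. A cell is \emph{live}
in $B$ if there is a line for it.
\end{definition}

For $B\neq\T$, let $H(B)$ be the set of clocks $u'$ such that
$\ax{Next}(u,u')$ is present in $B$ for some $u\in P^+(B)$, and let
$A(B)$ consist of $H(B)$ and the live cells. Let $A(\T)$ be the set of
predicates that are ready in $s_0$. A block $B'$ properly inside $B$
\emph{follows} $B$ if $F(B')$ contains no $\ax{Start}$ axiom and no
predicate fixed by $B'$, and
\[
\emptyset\neq P(B')\subseteq A(B),\qquad H(B')\cap P^+(B')=\emptyset.
\]
In this case $P^+(B')\subseteq A(B)$, as $A(B)$ is closed under
equivalence in $B$. Hence \emph{every line of $B'$ is a line of $B$,
and every full line of $B'$ is a full line of $B$}.

\begin{definition}
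The \emph{reduced game} starts in $(\T,\varepsilon)$. Its positions are
the pairs $(B,\rho)$, with $\rho=g_1\cdots g_t$ a sequence of tags,
that can be reached as follows. There is a move from $(B,\rho)$ to
$(B',\rho g)$ if $g_t\to g$ and, for $z=\wt(\rho g)$:
\begin{enumerate}
\item[(M1)] $B'$ follows $B$, and the index of every predicate in
$P(B')$ is the parity of $g_t$.
\item[(M2)] If $v,v'$ are the words of two lines of $B'$ for the same
cell, then $vz$ and $v'z$ agree in their first $t+2$ letters.
\item[(M3)] For the word $v$ of every full line of $B'$, the word
$\rd(\rho g)$ is a prefix of $vz$. If $B'$ has no full line, then $g$
is a stop tag.
\end{enumerate}
\end{definition}

Thus $g$ is a stop tag iff $B'$ has no full line. Such a \emph{stop
move} wins immediately.

\begin{proposition}
\label{prop:reduced}
Some safe position $(\T,s)$ of the model game extends $M$ iff
$(\T,\varepsilon)$ is safe in the reduced game.
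\end{proposition}

\begin{proof}
Say that $(B,s)$ \emph{represents} $(B,\rho)$, where $|\rho|=t$, if $s$
has tag $g_t$, all predicates in $A(B)$ are ready, and for every line
of $B$ for a cell $x$, with word $v$, the content of $x$ is letter
number $t+1$ of $v\,\wt(\rho)$. The representation is \emph{exact} if
nothing outside $A(B)$ is ready. Every position $(\T,s)$ extending $M$
represents $(\T,\varepsilon)$, and $(\T,s_0)$ does so exactly. Let
$(B,s)$ represent $(B,\rho)$.

\smallskip\noindent
\textbf{Claim A.} For every move from $(B,\rho)$ to $(B',\rho g)$,
there is a move from $(B,s)$ to an exact representative of
$(B',\rho g)$.

Let $z=\wt(\rho g)$, and give $s'$ the tag $g$. A live cell of $B'$
receives the pair of letters number $t+1$ and $t+2$ of $vz$, where $v$
is the word of a line for it. By (M2), the choice of line is
irrelevant. The other predicates in $P^+(B')$ receive $\bot$, those in
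$H(B')$ receive $\hi$, and the rest receive $*$.

The axioms $\ax{Eq}$, $\ax{Tie}$, and $\ax{Next}$ hold by construction.
$\ax{Label}$ is vacuous, and $\ax{Start}$ does not occur. Consider
$\ax{In}(x)$, or $\ax{Link}(x',x)$ with $x'$ loaded. If
$x\notin P^+(B')$, then $x$ is $*$. Otherwise, in the first case $x$
alone is a line, so its content is the last letter $\wt(g)$ of $z$. In
the second case, a line for $x'$ with word $v$ extends to a line for
$x$ with word $\lambda(x)v$. The content of $x$ is then letter $t+1$ of
$vz$, which is the old letter of $x'$. If all arguments of an
$\ax{Out}$ axiom are loaded, then they begin a full line, and the axiom
holds by (M3). So $(B',s')$ is a position, and it is an exact
representative.

Every predicate in $P(B')$ is ready in $s$. In $s'$ it is $\bot$ or a
live cell. In the latter case its line is also a line of $B$, so its
old letter in $s'$ is its content in $s$. With (M1), this gives
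$s'<_{B'}s$.

\smallskip\noindent
\textbf{Claim B.} If the representation is exact and there is no stop
move from $(B,\rho)$, then every move from $(B,s)$ leads to a
representative of a successor of $(B,\rho)$.

Let the move lead to $(B',s')$, with tag $g$, and put $z=\wt(\rho g)$.
Some minimized predicate decreases strictly, so $g_t\to g$. By
connectedness, the tag of \emph{every} predicate in $F(B')$ changes.
Hence none of them is fixed, and all of $P(B')$ decrease strictly. They
therefore have the right index and are ready in $s$, so they lie in
$A(B)$. Since $g\neq\iota$, there is no $\ax{Start}$ axiom in $F(B')$.
By the $\ax{Eq}$ axioms, the local value of each predicate in $P^+(B')$
changes along $\to$. So the clocks in $P^+(B')$ are $\bot$ in $s'$, and
those in $H(B')$ are $\hi$. This proves (M1).

No cell in $P^+(B')$ is $*$ in $s'$. Take a line of $B'$ for $x$, with
word $v$. By induction on its length, the axioms $\ax{In}$ and
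$\ax{Link}$ show that $x$ is loaded in $s'$. Its old letter is its
content in $s$, which is letter $t+1$ of $vz$. Its content is $\wt(g)$
or the old letter of the next cell of the line, and thus letter $t+2$
of $vz$. This proves (M2) for letter $t+2$. For the earlier letters,
(M2) is inherited from the move that led to $(B,\rho)$, or is trivial
if $t=0$.

If $B'$ had no full line, then $(B',\rho\,\dagger_{\wt(g)})$ would be
reached by a stop move. So it has one. For each full line, $\ax{Out}$
shows that $\rd(g)$ is letter $t+1$ of $vz$, and the earlier letters in
(M3) are again inherited. Thus $(B',\rho g)$ is a successor of
$(B,\rho)$, and $(B',s')$ represents it.

\smallskip
We conclude by simultaneous induction on blocks, from the inside. If
$(B,\rho)$ is not safe, then by Claim~A no representative is safe. If
it is safe, then it has no stop move, and by Claim~B every exact
representative is safe. The case $(\T,\varepsilon)$ is the proposition.
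\end{proof}

\subsection{Lower bounds}
\label{sec:lower}

Let $n>k$, $e\in\{0,1\}$, and $K\ge1$. Take ordinary cells
$x_1,\ldots,x_n$ and ordinary clocks $u_1,\ldots,u_{K+1}$, all of index
$0$. For $1\le j\le K$, the block $B_j$ describes all of them. It has
abnormality predicates $ab_{j,0},\ldots,ab_{j,n}$ of index
$(e+j-1)\bmod 2$, and the axioms
\[
\ax{Eq}(ab_{j,i},x_i)\ \ (1\le i\le n),\quad
\ax{Eq}(ab_{j,0},u_j),\quad \ax{Next}(ab_{j,0},u_{j+1}),\quad
\ax{Tie}(x_1,u_j).
\]
For $j<K$, it also has the member $B_{j+1}$. The block $B_K$ also
contains $\ax{In}(x_n)$, all $\ax{Link}(x_{i+1},x_i)$, and
$\ax{Out}(x_1,\ldots,x_{k+1})$.

Suppose that in $s_0$ the tag has a state $q$ of parity $e$, the cells
$x_i$ are loaded with contents spelling $v$, the clock $u_1$ is $\hi$,
and the other $u_j$ are $*$. Then exactly $B_1$ follows $\T$, and
exactly $B_{j+1}$ follows $B_j$. All lines for a cell have the same
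word, and the word of the full lines is $v$. So the reduced game is the
machine game from $(q,v)$, cut off after $K$ steps.

For Theorem~\ref{thm:main}(i), let $w\in c\{0,1\}^+$ have odd length
$n$. Take $e=0$ and $K=2n+N(n,0)+1$. Let $\T$ consist of $B_1$ and a
block with the axioms $\ax{Start}(u_1)$ and all
$\ax{Label}_{w_i}(x_i)$. By Proposition~\ref{prop:reduced}, $\T$ is
satisfiable iff $(q_0,w)$ is safe. By (Q1) and (Q2), this holds iff
$w\in L_R$. All other words can be rejected directly.

For (ii), given $(w,y)$, compute a run from $(q_0,w)$ to $C(w,y)$.
Suppose its last transition $g$ turns the queue $av$ into $vb$. Let $e$
be the parity of $g$, let $K=N(n,|y|)+1$, and let $\T$ consist of
$B_1$. Define $M$ with tag $g$ by giving $x_i$ the pair of the $i$-th
letters of $av$ and $vb$, giving $u_1$ the value $\hi$, and giving the
other $u_j$ the value $*$. Then $s_0$ satisfies all axioms, and $M$ is
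a model of $\T$ iff $C(w,y)$ is safe. By (Q2), this decides whether
$(w,y)\in E_R$. Note that here $\T$ depends only on $n$ and $|y|$.

\section{Upper Bounds}
\label{sec:upper}

We return to an arbitrary $\T$ and solve its reduced game in polynomial
time with an oracle. The length of a play is bounded by the number of
blocks.

For each block $B$ and live cell $x$, let $w_{B,x}$ be the word of a
shortest line for $x$. If $B$ has a full line, let $w_B$ be the word of
a shortest one. These words are found by breadth-first search. By
induction on the length of lines, it suffices to require (M2) for the
following pairs $v,v'$:
\begin{itemize}
\item $w_{B',x}$ and $\lambda(x)$, if $x$ is live and $\ax{In}(x)$ is
present in $B'$;
\item $w_{B',x}$ and $\lambda(x)w_{B',x'}$, if $x,x'$ are live and
$\ax{Link}(x',x)$ is present in $B'$.
\end{itemize}
Let $q$ be the state of $g_0$. Given (M2), condition (M3) for a block
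with a full line says two things. The sequence $\rho g$ is a run from
$(q,w_{B'})$, and $w_{B'}z$ agrees with $w_{B',x}z$ in the first $t+1$
letters whenever $x$ begins a full line.

We call these comparisons of words $vz$ and $v'z$ the \emph{checks}.
Let $W$ be the set of all words $v,v'$ that occur in the checks of some
block. It has polynomial size and contains every $w_B$. In particular,
the moves from a position are computable in polynomial time. They
depend only on $B$, the last tag, and $\wt(\rho)$, since $\rd(\rho)$
can be recovered from (M3). We identify positions that agree in these
three items.

\begin{example}
Suppose a cell has two lines, with words $v$ and $vu$. Then $vz$ and
$vuz$ agree for as long as $z$ follows the periodic word $uuu\cdots$.
So the wiring can observe the choices of the players. But once $z$ has
deviated from this word, the time at which the check will fail is
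determined.
\end{example}

Call a word \emph{special} if it is empty or a prefix of $uuu\cdots$
for a nonempty suffix $u$ of a word in $W$. Prefixes of special words
are special, and only polynomially many special words can be written in
a play.

\begin{lemma}
\label{lem:words}
If $z$ is not special and $v\neq v'$ are in $W$, then neither of $vz$
and $v'z$ is a prefix of the other.
\end{lemma}

\begin{proof}
If $vz$ is a prefix of $v'z$, then $v'=vu$ with $u$ nonempty, and $z$
is a prefix of $uz$. By iteration, $z$ is a prefix of $uuu\cdots$.
\end{proof}

\begin{definition}
A position $(B,\rho)$ is \emph{stable} if $B$ has a full line,
$|\rho|>|w_B|$, and the prefix of $\wt(\rho)$ of length $|\rho|-|w_B|$
is not special. It is \emph{settled} if, moreover, the run $\rho$ from
$(q,w_B)$ ends in a regular configuration.
\end{definition}

\begin{lemma}
\label{lem:stable}
If a play leads from a stable position $(B,\rho)$ to a block $B'$ with
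a full line, then $w_{B'}=w_B$.
\end{lemma}

\begin{proof}
Both are words of full lines of $B$, so $|w_B|\le|w_{B'}|$. Let $z$ be
the prefix in the definition of stability. By (M3), $\rd(\rho)=w_Bz$,
and this word is a prefix of $w_{B'}\wt(\rho)$, hence of $w_{B'}z$. Now
apply Lemma~\ref{lem:words}.
\end{proof}

\begin{lemma}
\label{lem:settled}
Let $(B,\rho)$ be settled, with regular configuration $C$. Given
whether $C$ is safe, one can decide in polynomial time whether
$(B,\rho)$ is safe.
\end{lemma}

\begin{proof}
The word $\wt(\rho)$ is not special. By Lemma~\ref{lem:words}, each
later check either compares equal words, or compares words whose first
difference is already determined. Its outcome thus depends only on the
time at which it is made. The parity in (M1) also depends only on the
time. Hence (M1) and the checks define a graph on pairs of a block and
a time, computable in polynomial time.

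By Lemma~\ref{lem:stable}, the rest of the game has the following form.
In each move the player traverses an edge of this graph. If the new
block has no full line, the player wins. Otherwise the player must also
make one step in the machine game that starts in $C$.

Take $N$ from (Q2), and let $\ell\in\{N,N+1\}$ be even iff $C$ is safe.
The \emph{counter game} is played on the same graph without the
machine, under the rule that a block with a full line may be entered
only in the first $\ell$ moves. It has polynomial size. We show that it
has the same winner.

Let $X$ be the winner of the machine game from $C$, so that $X$ makes
the moves whose numbers have the parity of $\ell$. Suppose $X$ wins the
counter game. Then $X$ follows both winning strategies at once. All
maximal runs consistent with the machine strategy have length $\ell$.
So a machine step is available exactly when the counter game permits
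one, and $X$ wins.

Suppose the other player $Y$ wins the counter game. Then $Y$ follows
that strategy and makes arbitrary machine steps. The steps that $Y$
needs have numbers at most $\ell-1\le N$, so they are available. The
machine steps of $X$ have numbers at most $N+1\le\ell+1$, and hence by
parity at most $\ell$. So all moves of $X$ are legal in the counter
game, and $Y$ wins.
\end{proof}

Call a position \emph{early} if it is reached by a play in which no
previous position is settled.

\begin{lemma}
\label{lem:early}
There are polynomially many early positions.
\end{lemma}

\begin{proof}
It suffices to count those early $(B,\rho)$ for which $B\neq\T$ has a
full line, since the others are the start position or one stop move
further. Let $t=|\rho|$ and $n=|w_B|$, and let $t_0$ be the length of
the longest special prefix of $\wt(\rho)$. Consider the position
$(B',\rho')$ at a time $t'$ with $t_0+n<t'<t$, on a play showing that
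$(B,\rho)$ is early. The full lines of $B$ are full lines of $B'$, so
$|w_{B'}|\le n$. Hence $(B',\rho')$ is stable, and $w_{B'}=w_B$ by
Lemma~\ref{lem:stable}. As this position is not settled, the run $\rho$
from $(q,w_B)$ is not in a regular configuration at time $t'$.

There are polynomially many possibilities for $B$, $t$, the special
prefix, and the tag $g_{t_0}$. They determine the configuration at time
$t_0$. By (Q3), at most four possibilities remain for the rest of
$\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds were shown in Section~\ref{sec:lower}. For the upper
bounds, generate all early positions, evaluate the settled ones by
Lemma~\ref{lem:settled}, and evaluate the others by backward induction.
By Lemma~\ref{lem:early} and (Q2), this takes polynomial time with the
oracle $E_R$. Together with Proposition~\ref{prop:reduced}, this proves
(ii).

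In the case of satisfiability, $g_0=\iota$ and all $\lambda(x)$ are
bits. So the only special word over $\Omega$ is the empty one.
Moreover, every $w_B$ lies in $c\{0,1\}^+$, by the $\ax{Label}$
conjuncts of $\ax{Out}$. Let $(B,\rho)$ be early and settled, and put
$n=|w_B|$. Then $n$ is odd, and $|\rho|\ge2n$ by (Q1). As in the proof
of Lemma~\ref{lem:early}, the position at time $2n$ of the play is
stable and has the word $w_B$. By (Q1) it is settled, so $|\rho|=2n$
and the configuration is $C(w_B,\varepsilon)$. Thus every oracle query
asks whether some $w_B$ lies in $L_R\cap c\{0,1\}^+$. This proves (i).
\end{proof}

\begin{corollary}
\label{cor:depth}
For NATs of any fixed nesting depth $m$, the problems
$\SAT(\alpha_{R,c})$ and $\MC(\alpha_{R,c})$ are polynomial.
\end{corollary}

\begin{proof}
Plays have at most $m+1$ moves, so $|w_B|\le m$ in every settled
position. Only finitely many oracle queries can arise.
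\end{proof}

\section{Consequences for the Classification of Fragments}
\label{sec:conseq}

\subsection{Satisfiability over one domain}

\begin{theorem}
\label{thm:all}
There is a domain $\Delta$ such that for every $L\in\PSPACE$, the
problem $L$ is polynomial-time Turing equivalent to $\SAT(\alpha)$ for
some schema $\alpha$ over $\Delta$. The schema is computable from a
machine for $L$ and its space bound.
\end{theorem}

\begin{proof}
Fix an efficient prefix-free binary encoding $\langle\cdot\rangle$. Let
$U$ be the set of words $\langle D,h\rangle\langle v\rangle0^r$ such
that $r=(|v|+2)^h$ and the deterministic Turing machine $D$ accepts $v$
within space $r$. Then $U\in\PSPACE$. So there is a polynomial-time map
from words $u$ to quantified Boolean formulas $\Phi_u$ such that
$\Phi_u$ is true iff $u\in U$ \cite{sm}. We may assume that the prefix
of $\Phi_u$ is $\forall y_1\exists y_2\cdots$.

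Choose a polynomial $p$ with odd values such that $p(|u|)$ exceeds both
$|u|$ and the time for computing $\Phi_u$. Let $R(w,y)$ hold iff $w$
has the form $u10\cdots0$ with $|w|=p(|u|)$, and $y$ satisfies the
matrix of $\Phi_u$. This is a test, and $L_R$ consists of the padded
words of $U$. Put $\Delta=\Delta_R$.

If $D$ decides $L$ within space $(|v|+2)^h$, let
$c=\langle D,h\rangle$. As the encoding is prefix-free,
$L_R\cap c\{0,1\}^+$ is a padded copy of $L$. By
Theorem~\ref{thm:main}(i), we can take $\alpha=\alpha_{R,c}$.
\end{proof}

\subsection{Model checking and inference}

Let $\alpha=\alpha_{R,\varepsilon}$. Model checking reduces to
inference, by asking whether $\T$ entails the negated description of
$M$. Non-inference is witnessed by a model. So by
Theorem~\ref{thm:main}, $L_R$ reduces to each of the three reasoning
tasks, and
\begin{equation}
\label{eq:bounds}
\SAT(\alpha),\ \MC(\alpha)\in\Pol^{E_R},\qquad
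\INF(\alpha)\in\CONP^{E_R}.
\end{equation}

Let $R_0(w,y)$ say that $w$ encodes, with padding, a formula in the
variables $y_1,\ldots,y_n$ which is satisfied by $y$. Let $R_1$ require
in addition that only variables with even subscripts occur. Then
$L_{R_0}$ is PSPACE-complete, $L_{R_1}$ is NP-complete, and
$E_{R_1}\in\NP$. For a test $R$ and a set $G$ of numbers in which
membership of $n$ is decidable in time $O(n)$, let $R^G$ be the test
``$R(w,y)$ and $|w|\in G$.''

\begin{theorem}
\label{thm:gap}
\begin{enumerate}
\item[\rm(i)] If $\Pol\neq\NP$, there is a schema $\alpha$ over some
domain such that $\SAT(\alpha)$ and $\MC(\alpha)$ are in $\Pol^{\NP}$,
but neither of them is polynomial or NP-hard.
\item[\rm(ii)] If $\PH\neq\PSPACE$, there is a schema $\alpha$ over
some domain such that none of $\SAT(\alpha)$, $\MC(\alpha)$, and
$\INF(\alpha)$ is in $\PH$ or PSPACE-hard.
\end{enumerate}
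\end{theorem}

\begin{proof}
We use Ladner's delayed diagonalization \cite{lad}. Let
$(\mathcal{C},S)$ be $(\Pol,R_1)$ in case (i), and $(\PH,R_0)$ in case
(ii). Then $L_S\notin\mathcal{C}$. Let $D_0,D_1,\ldots$ enumerate the
clocked oracle machines for $\mathcal{C}$.

We define a process that runs in stages. Let $G$ be the set of those
$n$ for which it is in an even stage after $n$ steps, and let $R=S^G$.
Membership in $G$ is decidable in time $O(n)$ by simulation, and by the
recursion theorem the process may use this simulation itself. Stage
$2i$ searches for a word on which $D_i$ with empty oracle disagrees
with $L_R$. Stage $2i+1$ searches for a word on which $D_i$ with oracle
$E_R$ disagrees with $L_S$.

If an even stage never ends, then $G$ is cofinite, so $L_R$ is a finite
variant of $L_S$ and lies in $\mathcal{C}$. If an odd stage never ends,
then $E_R$ is finite and $L_S\in\mathcal{C}^{E_R}=\mathcal{C}$. Both
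are impossible. Hence all stages end, $L_R\notin\mathcal{C}$, and
$L_S\notin\mathcal{C}^{E_R}$. The claims for
$\alpha=\alpha_{R,\varepsilon}$ follow from (\ref{eq:bounds}) and the
reductions from $L_R$.
\end{proof}

\subsection{Tractability and elimination of nesting}

Call a schema $\alpha$ \emph{flattenable} if there is a number $m$ such
that every $\alpha$-NAT has an equivalent NAT of polynomial size and
nesting depth at most $m$. The latter may use arbitrary ground axioms,
and it need not be efficiently computable.

\begin{theorem}
\label{thm:undec}
Neither the following sets of schemata nor their complements are
recursively enumerable.
\begin{enumerate}
\item[\rm(i)] If $\Pol\neq\PSPACE$: the schemata over the domain of
Theorem~\ref{thm:all} with $\SAT(\alpha)\in\Pol$; and the schemata over
arbitrary domains with $\MC(\alpha)\in\Pol$.
\item[\rm(ii)] If $\PH\neq\PSPACE$: the schemata over arbitrary domains
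with $\INF(\alpha)\in\CONP$; and the flattenable schemata over
arbitrary domains.
\end{enumerate}
\end{theorem}

\begin{proof}
Given a Turing machine, let $G$ be the set of those $n$ such that it
halts on empty input within $n$ steps, or the complement of this set.
In both cases $G$ is finite or cofinite, and which of these holds
encodes halting, in opposite ways. Compute $R=R_0^G$ and
$\alpha=\alpha_{R,\varepsilon}$. For the first set in (i), apply
Theorem~\ref{thm:all} to $L_R$ instead. It suffices to show that the
schema has the property in question iff $G$ is finite.

If $G$ is finite, so are $L_R$ and $E_R$. Then $\SAT(\alpha)$ is
polynomial, and for $\alpha_{R,\varepsilon}$ model checking is
polynomial and inference is in coNP. The models of an
$\alpha_{R,\varepsilon}$-NAT are therefore recognized by a circuit of
polynomial size. Describe an accepting computation of this circuit by a
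ground formula $\psi$, with one abnormality atom for each gate. The
block $\{\,:\psi\}$ describes no predicate and so is equivalent to
$\exists Ab\,\psi$. Hence the schema is flattenable, with $m=0$.

If $G$ is cofinite, then $L_R$, and thus each reasoning task, is
PSPACE-hard. It remains to exclude that $\alpha_{R,\varepsilon}$ is
flattenable. Section~\ref{sec:lower} reduces $L_R$ to model checking
with one NAT for each input length. Take flattened versions of these
NATs as advice, and read their ground atoms as propositional letters.
Model checking for propositional NATs of depth at most $m$ is in
$\Sigma^P_{m+2}$ \cite[Lemma~4.8]{ceg}. Thus quantified Boolean
formulas can be evaluated by polynomial-size circuits with
$\Sigma^P_{m+2}$ oracle gates. As in the argument of Karp and Lipton
\cite{kl}, one can guess such a circuit and verify universally that it
is correct on variable-free formulas and respects the expansion of the
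first quantifier. This gives $\PSPACE=\PH$, a contradiction.
\end{proof}

\section{Comparison to Other Classification Results}
\label{sec:comp}

\subsection{Unnested circumscription and constraint satisfaction}

A schema over $\Delta$ is a relation on the finite set $2^\Delta$,
ordered by inclusion. Our fragments are thus nested versions of the
many-valued circumscription of Nordh and Jonsson \cite{nj}, who proved
dichotomies for two and three values; see also Wrona \cite{wro}. A
single unnested block is satisfiable iff its axioms are. That problem
is a finite-domain constraint satisfaction problem, and so it is
polynomial or NP-complete for every schema \cite{bul,zhu}.
Theorem~\ref{thm:all} shows that for NATs these two degrees are
replaced by all degrees in PSPACE.

\subsection{Quantified constraints}

With unrestricted axioms, NATs and quantified Boolean formulas simulate
each other \cite{ceg}. For fragments the two formalisms differ. Zhuk
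\cite{zhq} proved that every finite-domain quantified constraint
satisfaction problem is in $\Pi^P_2$ or PSPACE-complete. If
$\PH\neq\PSPACE$, the problems in Theorem~\ref{thm:gap}(ii) are
therefore not equivalent to any such problem. Our value $*$ resembles
the values in Zhuk's examples that satisfy a constraint vacuously. In
our setting it is available to floating predicates but cannot be
reached by minimized ones.

\subsection{Frameworks without a dichotomy}

The strategy of refuting a dichotomy by representing all problems of a
class goes back to Feder and Vardi \cite{fv}, who used it for several
fragments of existential second-order logic. Bodirsky and Grohe
\cite{bg} showed that every decision problem is equivalent to a
constraint satisfaction problem over an infinite domain. Guzm\'an-Pro
and Rydval \cite{gr} obtained complete problems for all levels of PH
over $\omega$-categorical structures. These two results rely on
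infinite domains, whereas the domain in Theorem~\ref{thm:all} is finite
and the same for all problems.

\section{Conclusion}
\label{sec:concl}

For monadic NATs over finite domains, satisfiability in a fragment can
have any polynomial-time Turing degree within PSPACE. Unless
$\Pol=\PSPACE$, every effective list of tractable fragments is
incomplete. Unless $\PH=\PSPACE$, so is every effective list of
fragments whose nesting can be bounded at polynomial cost. Complete
classifications can therefore be expected only in narrower settings,
and our proofs leave several of these open.

\begin{itemize}
\item Our domain is large, since it contains the transitions of a
universal machine. It is also essential that all ground atoms of a
predicate are minimized, fixed, or varied together. The results thus
say nothing about the propositional case $|\Delta|=1$. How many
constants does Theorem~\ref{thm:all} need?

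\item Our fragments do not contain arbitrary ground literals as axioms.
Such literals could exclude the value $*$, on which the upper bound
depends. Is there a dichotomy for the fragments that contain them?

\item For model checking we obtain the degrees of the problems $E_R$,
over a domain that depends on $R$. We do not know whether all degrees
in PSPACE occur, or whether one domain suffices.

\item By Corollary~\ref{cor:depth}, our construction needs unbounded
nesting. Do intermediate degrees already occur at some fixed depth?
\end{itemize}

\end{document}
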